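# A Sharp $1/\sqrt m$ Limit on Compositions of High Order Control Barrier Functions for the Double Integrator with a Euclidean Input Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how much of the viability kernel can be retained by composing High Order Control Barrier Functions (HOCBFs). For $m$ inputs bounded in Euclidean norm, Breeden and Panagou decouple the design of non-interfering barriers by giving each a fraction $1/\sqrt m$ of the control authority. We show that, in the worst case, joint design cannot improve this fraction. For the double integrator and every $r\in(1/\sqrt m,1]$, there is a simplex on which no finite family of HOCBFs defines a viability domain containing all states that are viable with a fraction $r$ of the authority. The family may use any $\mathcal C^2$ constraint functions with nonzero gradient on their zero sets, and any class-$\mathcal K$ functions that are $\mathcal C^1$ away from zero. Every $r<1/\sqrt m$ is attainable on every polytope with affine constraint functions. For fixed $m$ and such $r$, the worst-case number of affine constraint functions needed on a polytope with $M$ facets is $\Theta(M^{\lfloor m/2\rfloor})$.

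## I. Introduction

Control Barrier Functions (CBFs) keep a system safe by confining it to a *viability domain*, that is, a controlled invariant subset of the safe set [2]. For a position constraint $\kappa(q)\le0$ on a second-order system, the usual choice is the High Order CBF (HOCBF) $h=\dot\kappa-\phi(-\kappa)$, where $\phi$ is of class $\mathcal K$ [3]. When several HOCBFs share a bounded input, their demands can conflict, and the intersection of their sets need not be a viability domain.

Breeden and Panagou [1] propose two remedies. The first is to design every CBF for a reduced control set. For a ball in $\mathbb R^m$ they reduce the radius by the factor $1/\sqrt m$, which gives joint feasibility when the input gradients have pairwise nonnegative inner products. The second is an algorithm that adds CBFs until no conflicts remain. They leave its relation to the viability kernel as future work.

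The factor $1/\sqrt m$ is clearly needed if $m$ orthogonal walls each receive one identically tuned barrier. However, a designer may also add redundant constraints, curve them, and tune all the functions $\phi$ together. One might expect enough such constraints to recover nearly the whole kernel.

Existing results do not decide this. The conditions in [4], [5] concern the compatibility of a given family. The constructions in [6], [7] give viability domains for boxes and for sets with linear boundaries, and [7] meets input bounds by lowering a gain according to the geometry. The obstructions in [8] concern the final gains of a fixed family, the measure in [9] gives the authority needed by a fixed set, and the obstructions in [10] are topological. We know of no earlier quantitative bound that holds over all finite families of HOCBFs.

This paper proves two such bounds for the double integrator.

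1. Under a Euclidean input bound, no finite family of HOCBFs (with the mild regularity of Definition 1) can guarantee more than the fraction $1/\sqrt m$, even on simplices (Theorem 1, Corollary 1). For no symmetric convex control set can the guarantee exceed $\sqrt{2/(m+1)}$.
2. With affine constraint functions, recovering any fixed positive fraction can require $2^m$ HOCBFs on a polytope with $2m$ facets. In fixed dimension, it can require $\Omega(M^{\lfloor m/2\rfloor})$ on a polytope with $M$ facets (Theorem 2, Corollary 2).

A short construction (Proposition 1) shows that the constant $1/\sqrt m$ and the exponent $\lfloor m/2\rfloor$ are both sharp.

## II. Preliminaries

### A. Notations

Let $[N]=\{1,\dots,N\}$. Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B$ its closed unit ball, and $e_1,\dots,e_m$ the standard basis. A *body* is a compact convex set with $0$ in its interior, and it is *symmetric* if it equals its negative. Polytopes are compact and convex with nonempty interior. A function $\phi:[0,\infty)\to[0,\infty)$ belongs to $\mathcal K$ if it is continuous, strictly increasing, and zero at zero.

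### B. Model

For $m\ge2$, consider
$$\dot q=v,\qquad \dot v=u,\qquad q\in\mathcal Q,\quad u\in\mathcal U,\tag{1}$$
where $\mathcal Q\subset\mathbb R^m$ is a polytope, $\mathcal U\subset\mathbb R^m$ is a body, and inputs are measurable. The safe set is $\mathcal S=\mathcal Q\times\mathbb R^m$. This is a special case of the model in [1].

### C. Safety Definitions

A set $\mathcal A\subseteq\mathcal S$ is a *viability domain* if from each of its points some input in $\mathcal U$ keeps the state in $\mathcal A$ for all $t\ge0$. For a body $\mathcal Y$, the *viability kernel* $\operatorname{Viab}(\mathcal Y)$ consists of the states from which some input in $\mathcal Y$ keeps $q$ in $\mathcal Q$ for all $t\ge0$. Rescaling time gives
$$\operatorname{Viab}(r\mathcal U)=\{(q,\sqrt r\,v):(q,v)\in\operatorname{Viab}(\mathcal U)\}.\tag{2}$$

**Definition 1.** An *HOCBF* is a function $h(q,v)=\nabla\kappa(q)\cdot v-\phi(-\kappa(q))$, where $\kappa\in\mathcal C^2$ has nonzero gradient on its zero set, and $\phi\in\mathcal K$ is $\mathcal C^1$ on $(0,\infty)$. Its set is $\mathcal H=\{\kappa\le0,\ h\le0\}$. It is *affine* if $\kappa$ is affine. A *composition* of $N<\infty$ HOCBFs is the set $\mathcal A=\mathcal S\cap\mathcal H_1\cap\dots\cap\mathcal H_N$.

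The functions $\kappa_k$ need not be among those that define $\mathcal Q$.

**Definition 2.** A composition *recovers* $\mathcal Y$ if it is a viability domain and contains $\operatorname{Viab}(\mathcal Y)$.

We use the following form of Nagumo's theorem.

**Lemma 1** ([11, Ch. 3]). *A closed set $\mathcal A\subseteq\mathcal S$ is a viability domain if and only if, for each $(q,v)\in\mathcal A$, there is $u\in\mathcal U$ such that $(v,u)$ lies in the contingent cone of $\mathcal A$ at $(q,v)$.*

For a composition, this input satisfies $\dot h_k\le0$ for every $k$ with $h_k=0$ and $\kappa_k<0$.

**Problem 1.** Find the supremum $r^*(\mathcal U)$ of the $r\in(0,1]$ such that every polytope admits a composition recovering $r\mathcal U$. Find also how many affine HOCBFs are needed.

### D. Motivating Example

The difficult states are those where several barriers are active with very different stopping times.

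**Example 1.** Example 5 of [1] has $\mathcal U=[-1,1]^2$, $\kappa_{1,2}=q_1\pm\gamma q_2$ with $\gamma=5/4$, and an added constraint $\kappa_3=q_1$. It uses $\phi_1(s)=\phi_2(s)=\sqrt{2\beta s}$ and $\phi_3(s)=\sqrt{2\beta s/\gamma}$, where $\beta=2\gamma/(1+\sqrt2)>1$. The third barrier removes the conflict on the axis of symmetry. However, consider the state with
$$(\kappa_1,\dot\kappa_1)=(-\beta/2,\ \beta),\qquad(\kappa_2,\dot\kappa_2)=(-\beta/200,\ \beta/10).$$
Here $h_1=h_2=0$ and $h_3=(0.55-\sqrt{0.404})\beta<0$. Nagumo's condition requires $u_1\pm\gamma u_2\le-\beta$, and hence $u_1<-1$. So with these constants the composed set is not a viability domain.

This example could be repaired by retuning. We will show that states of this kind obstruct every design that recovers too much.

## III. Methodology

### A. When the Constraint Functions Are Arbitrary

We first construct states near a vertex at which $m$ groups of barriers are active on $m$ separate time scales. We then average the inputs that these states require.

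Let $g_1,\dots,g_m$ be a basis, to be chosen later, and let $\mathcal Q=\operatorname{conv}\{0,g_1,\dots,g_m\}$. Suppose that a composition $\mathcal A$ recovers a symmetric body $\mathcal Y\subseteq\mathcal U$. Introduce coordinates by
$$q=\sum_l y_lg_l,\qquad v=-\sum_l w_lg_l,\qquad u=\sum_l z_l(u)g_l,$$
and write $x=(y,w)$ and $d_k(y)=-\kappa_k(q)$. Then
$$h_k(y,w)=\nabla d_k(y)\cdot w-\phi_k(d_k(y)).$$
Since $\mathcal A$ contains all safe states at rest, $d_k\ge0$ on $\mathcal Q$.

We make two reductions. First, for each $n\in[m]$ we add the HOCBF with $d=y_n$ and $\phi(s)=(2s\max_{\mathcal U}z_n)^{1/2}$. Every viable state satisfies this stopping-distance bound, so $\mathcal A$ is unchanged. Second, an HOCBF with $d_k(0)>0$ holds strictly near $x=0$. We only use states near $0$, so from now on $k$ ranges over the indices with $d_k(0)=0$. For these, $\nabla d_k(0)$ is nonzero and has nonnegative entries. Define
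$$\beta_k=\liminf_{s\downarrow0}\frac{\phi_k(s)^2}{2s}\in[0,\infty].$$

**Lemma 2.** *Let $u\in\mathcal Y$ satisfy $z_l(u)\ge0$ whenever $\partial_ld_k(0)>0$. Then $\nabla d_k(0)\cdot z(u)\le\beta_k$. In particular, $\beta_k>0$.*

*Proof.* Split $z=z(u)$ into positive and negative parts, $z=z^+-z^-$. Put $a=\nabla d_k(0)\cdot z=\nabla d_k(0)\cdot z^+$, and assume $a>0$, as otherwise there is nothing to prove.

From the state $(y,w)=(t^2z^+/2,\ tz)$, the constant input $u$ gives
$$y(\tau)=t^2z^-/2+(t-\tau)^2z/2\ge0,\qquad 0\le\tau\le t,$$
and the system comes to rest at $\tau=t$. For small $t$, this state therefore lies in $\operatorname{Viab}(\mathcal Y)\subseteq\mathcal H_k$. At this state, $d_k=(a+o(1))t^2/2$ and $\nabla d_k\cdot w=(a+o(1))t$. Hence $\phi_k(d_k)^2/(2d_k)\ge a+o(1)$. As $t\downarrow0$, $d_k$ passes through all small positive values, so $\beta_k\ge a$.

For the last claim, take $u$ to be a small positive multiple of a vector $g_l$ with $\partial_ld_k(0)>0$. ∎

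If $\beta_k<\infty$, replace $d_k$ by $d_k/\beta_k$ and $\phi_k(s)$ by $\phi_k(\beta_ks)/\beta_k$. This preserves $\mathcal H_k$ and makes $\beta_k=1$. Set $c^k=\nabla d_k(0)$ if $\beta_k=1$, and $c^k=0$ if $\beta_k=\infty$. Lemma 2 now gives
$$c^k\cdot z(u)\le1\quad\text{if }u\in\mathcal Y\text{ and }z(u)\ge0\text{ on the support of }c^k.\tag{3}$$

Call $k$ *active* at $x$ if $d_k(y)>0$ and $h_k(x)=0$. Fix $\delta\in(0,1)$.

**Definition 3.** Let $J=\{n_1,\dots,n_i\}$ be an ordered subset of $[m]$. A state $x=(y,w)\in\mathcal A$ with $\sum_ly_l<1$ is a *braking state on $J$* if $y$ is positive on $J$, both $y$ and $w$ vanish outside $J$, and the active indices split into nonempty groups $\mathcal I_1(x),\dots,\mathcal I_i(x)$ such that:

- (a) the vectors $c^k$, $k\in\mathcal I_l(x)$, agree with one another on $J$, vanish at $n_1,\dots,n_{l-1}$, and are positive at $n_l$;
- (b) $(\phi_k\phi_k')(d_k(y))>1-\delta/2$ for every active $k$.

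We also write $\mathcal I_{i+1}(x)=\{k:d_k(y)=0\}$.

The origin is a braking state on $J=\emptyset$. The next lemma extends a braking state by one coordinate and records which barriers are then active.

**Lemma 3.** *For all sufficiently small $\rho>0$, every braking state $x$ on $J$, with $|J|=i$ and $\|x\|<\rho$, has the following properties.*

1. *For $k\in\mathcal I_{i+1}(x)$, the vector $c^k$ vanishes on $J$.*
2. *Some $u\in\mathcal U$ satisfies $c^k\cdot z(u)\ge1-\delta$ for all active $k$.*
3. *For each $n\in[m]\setminus J$, there is a braking state $x'$ on $J\cup\{n\}$, with $n$ ordered last, such that $\|x'\|<\rho$ and*
$$\mathcal I_l(x')\subseteq\operatorname*{arg\,max}_{k\in\mathcal I_l(x)}c^k_n\qquad\text{for all }l\in[i+1].\tag{4}$$

*Proof.* Constants in $O(\cdot)$ depend on $\mathcal Q$, $\mathcal U$ and the family, but not on $x$, $\rho$, or the parameter $t$ below. How small $t$ must be may depend on $x$ and $\rho$. The entries of the vectors $c^k$, together with $0$, form a finite set. For small $\rho$, two of these numbers that differ by $O(\rho)$ are therefore equal.

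If $d_k(y)=0$, then $y$ minimizes $d_k$ over a relatively open face of $\mathcal Q$, so
$$\partial_ld_k(y)=0\qquad(l\in J).\tag{5}$$
Thus $c^k_l=O(\rho)$ for $l\in J$, which proves part 1.

By Lemma 1, some $u\in\mathcal U$ satisfies, for every active $k$,
$$0\ge\dot h_k=(\phi_k\phi_k')(d_k(y))-w^{\mathsf T}\nabla^2d_k(y)w-\nabla d_k(y)\cdot z(u).$$
Active indices have $\beta_k=1$ by (a). Hence $c^k\cdot z(u)\ge1-\delta/2-O(\rho)$, which proves part 2.

For part 3, let $\mathcal P=\{k:d_k(y)=0,\ c^k_n>0\}$. This set contains the added wall $d=y_n$, so it is nonempty. For $k\in\mathcal P$, put $a_k=\partial_nd_k(y)=c^k_n+O(\rho)$, and define
$$\theta=\Big(\max_{k\in\mathcal P}a_k\Big)^{-1/2},\qquad\theta^\pm=(1\pm\rho)\theta.$$
The numbers $a_k$ and $\theta$ are bounded above and away from zero, uniformly in $x$.

*Step 1: keeping every old group active.* If $J=\emptyset$, take $\xi=0$ in (6) below. Otherwise, for $\xi\in\mathbb R^J$, small $s\ge0$ and small $b$, define
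$$G_l(\xi,s,b)=\max_{k\in\mathcal I_l(x)}h_k(y+se_n,\ w+\xi+be_n),\qquad l\in[i].$$
Let row $l$ of the matrix $C$ be the common restriction to $J$ of the vectors $c^k$, $k\in\mathcal I_l(x)$. By (a), $C$ is triangular and invertible. It comes from a finite list, so $\|C^{-1}\|=O(1)$.

Each $h_k$ is affine in $\xi$, so $G-C\xi$ is $O(\rho)$-Lipschitz in $\xi$. For small $\rho$, the map $\xi\mapsto\xi-C^{-1}G(\xi,s,b)$ is thus a contraction with constant $1/2$. Its fixed point $\xi(s,b)$ solves $G=0$, and $\xi(0,0)=0$. Since the active $h_k$ are $\mathcal C^1$ near $x$, the fixed point is Lipschitz near $(0,0)$. Moreover,
$$\|\xi(s,b)\|\le2\|C^{-1}G(0,s,b)\|\le O(|b|)+L_xs$$
for a constant $L_x$ depending on $x$.

Consider the states
$$x(t,b)=(y_t,\ w+\xi(t^2/2,b)+be_n),\qquad y_t=y+\tfrac12t^2e_n,\qquad\theta^-t\le b\le\theta^+t.\tag{6}$$
For small $t>0$, they have norm less than $\rho$, and $\xi=O(t)$. For $l\in[i]$ and $k\in\mathcal I_l(x)$,
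$$h_k(x(t,b))=(C\xi)_l+c^k_nb+O(\rho t).$$
The maximum of these values over the group is zero. Since $b\ge\theta^-t$, an index that attains it must maximize $c^k_n$ over the group. By continuity, (b) persists for these indices, and every constraint with $d_k(y)>0$ and $h_k(x)<0$ remains strict.

*Step 2: indices with $d_k(y)=0$ and $c^k_n=0$.* We show that these constraints hold and are not active at the states (6), for small $t$. Write $x(t,b)=(y_t,w')$, $D=d_k(y_t)$ and $\nu=\nabla d_k(y_t)\cdot w'$.

If $D=0$, then (5), applied on the larger face, gives $\nu=0$, so the constraint holds. If $D>0$ and $\nu\le0$, it holds strictly. Assume then that $D>0$ and $\nu>0$. For small $t$, the point $y_t-\tau w'$ lies in the simplex whenever $0\le\tau\le t/(4\theta)$. Taylor's formula gives
$$0\le D-\tau\nu+O(\rho^2)\tau^2.$$
Also, $\nu=\partial_nd_k(y)\,b+O(t^2)$ by (5).

If $\beta_k=1$, then $\nu=O(\rho t)$. We may take $\tau=2\nu$, which gives $D\ge\nu^2$. For small $D$ we have $\phi_k(D)^2>D$, so $h_k<0$.

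If $\beta_k=\infty$, then $\nu=O(t)$. We may take $\tau=\lambda\nu$ for a small constant $\lambda>0$, which gives $D\ge\lambda\nu^2/2$. Since $\phi_k(D)^2/D\to\infty$ as $D\to0$, again $h_k<0$.

*Step 3: activating a new group.* For $k\in\mathcal P$, we have $d_k(y_t)=a_kt^2/2+O(t^4)$. Using (5) and $\beta_k=1$,
$$h_k(x(t,b))=a_kb-\phi_k(d_k(y_t))+O(t^2),\qquad\liminf_{t\downarrow0}\frac{\phi_k(d_k(y_t))}{t}=\sqrt{a_k}.\tag{7}$$
Let $H(t,b)=\max_{k\in\mathcal P}h_k(x(t,b))$. By (7), $H(t,\theta^-t)<0$ for all small $t$, while $H(t,\theta^+t)>0$ along some sequence $t\downarrow0$.

Fix a small $t_0$. Take $t_1<t_0$ from that sequence, and put
$$b(t)=\theta^-t+(\theta^+-\theta^-)t_1,\qquad t_1\le t\le t_0.$$
This segment lies in the range allowed by (6), and $H(t_1,b(t_1))>0$. If $t_1$ is small enough, then $H(t_0,b(t_0))<0$ by continuity. Let $t_*$ be the largest zero of $H(t,b(t))$ in $[t_1,t_0]$, and set $x'=x(t_*,b(t_*))$.

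Let $k\in\mathcal P$ be active at $x'$. By (7),
$$\sqrt{a_k}-\rho\le\frac{\phi_k(d_k(y_{t_*}))}{t_*}=a_k\theta+O(\rho).\tag{8}$$
Since also $a_k\theta^2\le1$, it follows that $a_k\theta^2=1-O(\rho)$. Thus $k$ maximizes $c^k_n$ over $\mathcal P$, and hence over $\mathcal I_{i+1}(x)$.

It remains to verify (b) for this $k$. Along the segment, the term $\nabla d_k\cdot w'$ of $h_k$ equals
$$E(t)=\partial_nd_k(y_t)\,b(t)+\sum_{l\in J}\partial_ld_k(y_t)\,(w_l+\xi_l).$$
By (5), each factor $\partial_ld_k(y_t)$ in the sum is $O(t^2)$ and has derivative $O(t)$. The function $\xi$ is Lipschitz in $t$, with a constant independent of $t_0$ and $t_1$. For small $t_0$, every difference quotient of $E$ is therefore $a_k\theta+O(\rho)$.

Now $h_k$ vanishes at $t_*$ and is negative on $(t_*,t_0]$. Taking difference quotients to the right of $t_*$ gives
$$\phi_k'(d_k(y_{t_*}))\,\partial_nd_k(y_{t_*})\,t_*\ge a_k\theta-O(\rho).$$
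Hence $t_*\phi_k'\ge\theta-O(\rho)$. Together with (8), this yields $\phi_k\phi_k'\ge1-O(\rho)>1-\delta/2$.

The three steps show that $x'\in\mathcal A$. Its active indices form a nonempty subset of each old group and a nonempty subset of $\mathcal P$. These groups satisfy (4) and (b). Property (a) follows from (4), part 1, and property (a) at $x$. ∎

We now choose a simplex that is an iterated flat pyramid. Two extensions of the same braking state will then require inputs that point to opposite sides of a hyperplane, and (4) will let us average them. Averaging along a binary tree in this way is a familiar device in the study of martingales in normed spaces [12].

**Theorem 1.** *Let $\mathcal Y\subseteq\mathcal U$ be a symmetric body. Let $u_1,\dots,u_m$ denote coordinates in any basis $f_1,\dots,f_m$, and put*
$$\mathcal L_j=\operatorname{span}\{f_1,\dots,f_j\},\qquad r_j=\max\{u_j:u\in\mathcal Y\cap\mathcal L_j\}.$$
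*Suppose that some weights $\lambda_j\ge0$ satisfy*
$$\sum_j\lambda_jr_j>\max_{u\in\mathcal U}\sum_j\lambda_j|u_j|.\tag{9}$$
*Then there is a simplex $\mathcal Q$ on which no composition of HOCBFs recovers $\mathcal Y$.*

*Proof.* Put $r_j'=(1-\delta)(r_j-\delta)-\delta$. Fix $\delta\in(0,1)$ so small that every $r_j'>\delta$ and (9) holds with $r_j'$ in place of $r_j$.

*The simplex.* Set $\varepsilon_1=1$ and define recursively
$$g_j=g_1+\dots+g_{j-1}+\varepsilon_jf_j,\qquad\varepsilon_j>0.$$
Then $g_1,\dots,g_j$ span $\mathcal L_j$, so $z_l$ vanishes on $\mathcal L_j$ for $l>j$. Let $\sigma_{jj}=1$, and let $\sigma_{jl}=-1$ for $l<j$. For $u\in\mathcal L_j$ and $l\le j$,
$$\varepsilon_jz_l(u)=\sigma_{jl}u_j+\varepsilon_jz_l(u-u_jf_j).$$
The vector $u-u_jf_j$ lies in $\mathcal L_{j-1}$, where $z$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Since $\mathcal U$ is compact, we can choose $\varepsilon_2,\dots,\varepsilon_m$ in turn so that
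$$|\varepsilon_jz_l(u)-\sigma_{jl}u_j|\le\delta\qquad(u\in\mathcal U\cap\mathcal L_j,\ l\le j).\tag{10}$$
Let $\mathcal Q=\operatorname{conv}\{0,g_1,\dots,g_m\}$. Suppose that some composition recovers $\mathcal Y$, and take $\rho$ from Lemma 3.

*Claim.* Let $n\le j\le m$, and let $x$ be a braking state on $J=[j]\setminus\{n\}$ with $\|x\|<\rho$. Then there is a finitely supported random vector $X$ in $\mathcal U$, with mean $u\in\mathcal L_j$, such that:

- (i) for each $l\le j$, some $k_l\in\mathcal I_l(x)$ satisfies $c^{k_l}\cdot z(u)\ge1-\delta$;
- (ii) $\mathbb E|X_l|\ge r_l'$ for all $l>j$;
- (iii) $\sigma_{jn}u_j\ge r_j'$.

We first show that (iii) follows from (i). Let $c=c^{k_j}$. By Lemma 3, $c$ vanishes on $J$, so $c_nz_n(u)\ge1-\delta$. By symmetry, some $u^*\in\mathcal Y\cap\mathcal L_j$ has $\sigma_{jn}u^*_j=r_j$. Then $\varepsilon_jz_n(u^*)\ge r_j-\delta>0$ by (10), and $c_nz_n(u^*)\le1$ by (3). Hence $\varepsilon_jz_n(u)\ge(1-\delta)(r_j-\delta)$. Since $u\in\mathcal U$ by convexity, (10) gives (iii).

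We prove (i) and (ii) by downward induction on $j$. For $j=m$, extend $x$ by the coordinate $n$, and apply part 2 of Lemma 3 to the extension. Let $X$ be constant and equal to the resulting input. Then (i) follows from (4), and (ii) is vacuous.

For $j<m$, let $x^+$ extend $x$ by $n$, and let $x^-$ extend $x$ by $j+1$. These are braking states on $[j+1]\setminus\{j+1\}$ and $[j+1]\setminus\{n\}$, respectively. The claim for $j+1$ supplies $X^\pm$, $u^\pm$ and $k_l^\pm$, with
$$u^+_{j+1}\ge r'_{j+1},\qquad u^-_{j+1}\le-r'_{j+1}.\tag{11}$$
By (10) and $r'_{j+1}>\delta$, we have $z_n(u^-)>0$ and $z_{j+1}(u^-)<0$.

Fix $l\le j$ and write $c^\pm=c^{k_l^\pm}$. Both indices lie in $\mathcal I_l(x)$, so $c^+$ and $c^-$ agree on $J$. This uses (a) when $l<j$, and part 1 of Lemma 3 when $l=j$. By (4), $c^+_n\ge c^-_n$ and $c^+_{j+1}\le c^-_{j+1}$. Therefore
$$(c^+-c^-)\cdot z(u^-)=(c^+_n-c^-_n)\,z_n(u^-)+(c^+_{j+1}-c^-_{j+1})\,z_{j+1}(u^-)\ge0.$$
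Thus *both* $u^+$ and $u^-$ satisfy the inequality $c^+\cdot z\ge1-\delta$.

By (11), there is $\mu\in(0,1)$ such that $u=\mu u^++(1-\mu)u^-$ lies in $\mathcal L_j$. Let $X$ be the mixture of $X^+$ and $X^-$ with weights $\mu$ and $1-\mu$. Then (i) holds with $k_l=k_l^+$. Property (ii) is inherited for $l>j+1$. For $l=j+1$, it follows from (11), since $\mathbb E|X^\pm_{j+1}|\ge|u^\pm_{j+1}|$. This proves the claim.

Apply the claim at the origin, with $j=n=1$. By (ii) and (iii), $\mathbb E|X_l|\ge r_l'$ for every $l\in[m]$. Hence
$$\sum_l\lambda_lr_l'\le\mathbb E\sum_l\lambda_l|X_l|\le\max_{u\in\mathcal U}\sum_l\lambda_l|u_l|,$$
which contradicts the choice of $\delta$. ∎

**Remark 1.** The simplex is chosen before the family, and the proof examines the composition only near the state at rest at one vertex. Velocity bounds that hold strictly at $v=0$ therefore do not remove the obstruction. The theorem does not cover designs that give up a neighborhood of the vertex, or CBFs that are not of the form in Definition 1.

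### B. When the Constraint Functions Are Affine

We next bound the number of barriers. A *shadow* of a polytope is its image under a linear map onto $\mathbb R^2$. If a polytope is flattened toward a shadow, then each edge of the shadow needs its own barrier.

**Theorem 2.** *Let $\mathcal Y\subseteq\mathcal U$ be a body, and let the polytope $\mathcal R\subset\mathbb R^m$ have a shadow with $V$ edges. There is a polytope $\mathcal Q$, affinely equivalent to $\mathcal R$, on which every composition of affine HOCBFs with $\operatorname{Viab}(\mathcal Y)\subseteq\mathcal A\subseteq\operatorname{Viab}(\mathcal U)$ has at least $V$ members.*

*Proof.* Write $y=(y',y'')\in\mathbb R^2\times\mathbb R^{m-2}$. After an affine change of $\mathcal R$, the shadow map is $y\mapsto y'$, and $\alpha\mathcal B\subseteq\mathcal R$ for some $\alpha>0$. Choose $\mu,R>0$ with $\mu\mathcal B\subseteq\mathcal Y$ and $\mathcal U\subseteq R\mathcal B$.

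For each edge $i$ of the shadow, let $b_i\cdot y'\le1$ be its inequality. Let $y^i\in\mathcal R$ project into the relative interior of that edge, and define the compact set
$$\mathcal G_i=\{a:\ a\cdot y\le1\text{ on }\mathcal R,\ \ a\cdot y^i=1\}.$$
No line supports a polygon at relative interior points of two different edges. Hence $a''\ne0$ on $\mathcal G_i\cap\mathcal G_j$ for $i\ne j$. By compactness, there is $\eta>0$ such that $\|a''\|\ge\eta$ on all these intersections.

Fix $\Lambda>0$ with $\Lambda^2>2R\max_i\|b_i\|$, and then $\varepsilon>0$ with $\Lambda\sqrt{\varepsilon/(2\alpha\mu)}<\eta$. Let $\mathcal Q=\{(y',\varepsilon y''):y\in\mathcal R\}$. In the coordinates $y$, the dynamics are $\ddot y'=u'$ and $\ddot y''=u''/\varepsilon$.

For $\tau\in(0,1)$, consider the state $y=(1-\tau)y^i$, $\dot y=\Lambda\sqrt\tau\,y^i$. The slack $1-b_i\cdot y'$ equals $\tau$ and decreases at rate $\Lambda\sqrt\tau$. Its second derivative is at most $R\|b_i\|$. By the choice of $\Lambda$, this state is outside $\operatorname{Viab}(\mathcal U)$.

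Some single member $(\kappa,\phi)$ of the family therefore excludes these states along a sequence $\tau\downarrow0$. Its function $\kappa$ is nonconstant and nonpositive on $\mathcal R$, so after rescaling $\kappa=a\cdot y-1$. Exclusion means that
$$\phi\big(1-(1-\tau)\,a\cdot y^i\big)<\Lambda\sqrt\tau\;a\cdot y^i.$$
Letting $\tau\downarrow0$ shows that $a\in\mathcal G_i$. Thus $\phi(\tau)<\Lambda\sqrt\tau$ along the sequence.

The ball of radius $\alpha\tau$ about $(1-\tau)y^i$ lies in $\mathcal R$. From its center, any velocity $(0,\dot y'')$ of norm $\sqrt{2\alpha\mu\tau/\varepsilon}$ can be stopped inside this ball with inputs in $\mathcal Y$. Such states belong to $\mathcal A$, so
$$\|a''\|\sqrt{2\alpha\mu\tau/\varepsilon}\le\phi(\tau)<\Lambda\sqrt\tau.$$
Hence $\|a''\|<\eta$, and $a$ belongs to no other $\mathcal G_j$. Different edges thus require different members. ∎

### C. When the Recovered Fraction Is Below $1/\sqrt m$

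The following construction matches both bounds. It uses stopping-distance barriers of the kind in the examples of [1]. The last estimate in the proof is a Jung-type bound. For $\zeta=0$, it is the statement for balls that underlies the factor $1/\sqrt m$ in [1].

**Proposition 1.** *Suppose $\mathcal B\subseteq\mathcal U$ and $0<r<1/\sqrt m$. Every polytope with $M$ facets admits a composition of at most $C_{m,r}M^{\lfloor m/2\rfloor}$ affine HOCBFs that recovers $r\mathcal B$, where $C_{m,r}$ depends only on $m$ and $r$.*

*Proof.* Choose $\zeta\in(0,1/m)$ so that $R=r\sqrt{1+\zeta^2}$ satisfies $R^2\le(1+\zeta)/m-\zeta$. Fix a symmetric polytope $\mathcal Y$ with $r\mathcal B\subseteq\mathcal Y\subseteq R\mathcal B$. For each outer unit facet normal $a_k$ of $\mathcal Q+\mathcal Y$, set
$$\kappa_k(q)=a_k\cdot q-\max_{\tilde q\in\mathcal Q}a_k\cdot\tilde q,\qquad\beta_k=\max_{u\in\mathcal Y}a_k\cdot u\in[r,R],\qquad\phi_k(s)=\sqrt{2\beta_ks}.$$
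Each facet of $\mathcal Q+\mathcal Y$ is the sum of a face of $\mathcal Q$ and a face of $\mathcal Y$. For fixed $m$, the Upper Bound Theorem [16] shows that $\mathcal Q$ has $O(M^{\lfloor m/2\rfloor})$ faces. This gives the count.

The polytopes $\mathcal Q+s\mathcal Y$, $s>0$, all have the same facet normals. Optimizing over $t$ in each facet inequality shows that
$$\mathcal A=\{(q,v):\ q+tv\in\mathcal Q+\tfrac12t^2\mathcal Y\ \text{ for all }t\ge0\}.\tag{12}$$
A trajectory with inputs in $\mathcal Y$ satisfies $q(t)\in q+tv+\frac12t^2\mathcal Y$. By the symmetry of $\mathcal Y$, it follows that $\operatorname{Viab}(r\mathcal B)\subseteq\operatorname{Viab}(\mathcal Y)\subseteq\mathcal A$.

The set $\mathcal A$ is also described by the convex $\mathcal C^1$ inequalities
$$\hat h_k=\kappa_k(q)+\frac{\max\{a_k\cdot v,0\}^2}{2\beta_k}\le0.$$
These hold strictly at interior positions at rest, so the contingent cone is given by linearizing the tight inequalities. A tight inequality with $a_k\cdot v\le0$ has nonpositive time derivative for every input. By Lemma 1, it suffices to find $u\in\mathcal B$ with $a_k\cdot u\le-\beta_k$ for all $k$ in
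$$\mathcal I=\{k:\hat h_k=0,\ a_k\cdot v>0\}.$$

Assume $\mathcal I\ne\emptyset$. For $k\in\mathcal I$, put $t_k=a_k\cdot v/\beta_k$, so that $\kappa_k=-\beta_kt_k^2/2$. Take $i,k\in\mathcal I$ with $t_k\le t_i$. By (12), some $\bar u\in\mathcal Y$ satisfies $q+t_iv-\frac12t_i^2\bar u\in\mathcal Q$. Evaluating $\kappa_i$ and $\kappa_k$ at this point gives
$$a_i\cdot\bar u\ge\beta_i\ge r,\qquad a_k\cdot\bar u\ge\beta_k\frac{t_k}{t_i}\Big(2-\frac{t_k}{t_i}\Big)\ge0.$$
The component of $\bar u$ orthogonal to $a_i$ has norm at most $\sqrt{R^2-r^2}=\zeta r$. Hence $a_i\cdot a_k\ge-\zeta$.

Any convex combination of at most $n$ of these normals thus has squared norm at least $(1+\zeta)/n-\zeta$. Let $\bar a$ be the point of $\operatorname{conv}\{a_k:k\in\mathcal I\}$ nearest to $0$. Carathéodory's theorem with $n=m+1$ shows that $\bar a\ne0$. The point $\bar a$ then lies in a supporting hyperplane of the hull, so $n=m$ suffices and $\|\bar a\|\ge R$. Since $a_k\cdot\bar a\ge\|\bar a\|^2$ for $k\in\mathcal I$, the input $u=-R\bar a/\|\bar a\|^2$ has the required properties. ∎

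## IV. Application to Norm-Bounded Inputs

We now apply these results to Problem 1.

**Corollary 1.** *If $\mathcal U$ is the unit ball of the $p$-norm with $1\le p\le2$, then*
$$r^*(\mathcal U)=m^{-1/p}.$$
*In particular, $r^*(\mathcal B)=1/\sqrt m$. For every symmetric body $\mathcal U$,*
$$\frac1m\le r^*(\mathcal U)\le\sqrt{\frac2{m+1}}.$$
*In both cases, each $r\le1$ above the upper bound already fails on a simplex.*

*Proof.* For the $p$-norm, apply Theorem 1 with $\mathcal Y=r\mathcal U$, the standard basis, and $\lambda_j=1$. Condition (9) reads $mr>m^{1-1/p}$. Conversely, $m^{1/2-1/p}\mathcal B\subseteq\mathcal U\subseteq\mathcal B$. After rescaling, Proposition 1 recovers $r\mathcal B\supseteq r\mathcal U$ whenever $r<m^{-1/p}$.

Problem 1 is invariant under a common invertible linear change of $q$, $v$ and $u$. For a symmetric body, we may therefore assume that $\mathcal B$ is the ellipsoid of least volume containing $\mathcal U$. John's theorem [17] then gives $m^{-1/2}\mathcal B\subseteq\mathcal U$, together with unit vectors $b_i\in\mathcal U$ and weights $\mu_i>0$ such that $\sum_i\mu_ib_ib_i^{\mathsf T}=I$. The inclusion and Proposition 1 give $r^*\ge1/m$.

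For the upper bound, we use the Dvoretzky–Rogers selection [18]. Given $\mathcal L_{j-1}$, taking traces shows that some $b_i$ has a component orthogonal to $\mathcal L_{j-1}$ of length at least $\lambda_j=\sqrt{(m-j+1)/m}$. Let $f_j$ be the unit vector along this component. The resulting basis is orthonormal, and $\mathcal Y=r\mathcal U$ has $r_j\ge r\lambda_j$. The left side of (9) is at least $r\|\lambda\|^2$, and the right side is at most $\|\lambda\|$. Since $\|\lambda\|^2=(m+1)/2$, the bound follows. ∎

By (2), the threshold for the guaranteed fraction of the maximal safe *speed* under a Euclidean input bound is $m^{-1/4}$. This is about $76\%$ in three dimensions.

**Corollary 2.** *Let $\mathcal U=\mathcal B$ and $0<r<1/\sqrt m$. There is a polytope with $2m$ facets on which recovering $r\mathcal U$ with affine HOCBFs requires at least $2^m$ of them. For fixed $m$ and $r$, the worst-case number over polytopes with at most $M$ facets is $\Theta(M^{\lfloor m/2\rfloor})$.*

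*Proof.* Goldfarb's cube has $2m$ facets and a shadow with $2^m$ vertices [14], [15]. For fixed $m$, Amenta and Ziegler [13] construct polytopes with at most $M$ facets and shadows with $\Omega(M^{\lfloor m/2\rfloor})$ vertices. Every viability domain lies in $\operatorname{Viab}(\mathcal U)$, so Theorem 2 gives the lower bounds. Proposition 1 gives the upper bound. ∎

These results limit Algorithm 1 of [1], however it forms its clusters. Suppose that $\mathcal U=\mathcal B$, that the algorithm starts with one HOCBF per facet, and that every barrier it uses is an HOCBF whose set contains $\operatorname{Viab}(r\mathcal U)$.

- If $r>1/\sqrt m$, then on the simplex of Theorem 1 it never reaches a viability domain.
- For any $r\in(0,1]$, if the barriers are affine, then on a flattened Goldfarb cube it cannot reach one in fewer than $2^m-2m$ iterations.

The containment assumption holds automatically for stopping-distance barriers designed for $r\mathcal U$ and for half-spaces containing $\mathcal Q$.

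## V. Conclusion

The factor $1/\sqrt m$ was introduced in [1] so that barriers could be designed separately. For the double integrator on polytopes with a Euclidean input bound, it is also the exact worst-case threshold for recovering the viability kernel with finitely many jointly designed HOCBFs. Below the threshold, the number of affine HOCBFs needed can be of the same order as the largest possible number of vertices. A better worst-case guarantee requires a different form of barrier, or a notion of approximation that allows states near corners to be discarded. We have not decided whether the threshold itself is attained, or determined $r^*$ for box inputs when $m\ge3$.
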